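\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Counting Frames by Incoherence Index]{Every Even Incoherence Index Above Two Occurs Doubly Exponentially Often}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note counts the social decision frames that pass a bounded test of coherence. For each $k\ge1$, \citet{MPb} construct a maximal standard frame of incoherence index $2k+2$. We estimate the number $I(N,k)$ of all such frames on an electorate of large even size $N$. For fixed $\varepsilon>0$ and all $2\le k\le N^{(1/2-\varepsilon)N}$, we prove that
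\[
\log_2\log_2 I(N,k)=\Theta\Bigl(\frac{N\log k}{k}+\log N\Bigr).
\]
The exponent $1/2$ in the range of $k$ cannot be raised. For fixed $k$ the count is doubly exponential in $N$. When $k$ is superpolynomial in $N$ and $k=N^{o(N)}$, it is $2^{(1+o(1))N^2}$, as is the number of measurable frames. For exponentially large $k$, our lower bounds use a theorem of \citet{Han}. We also show that, for fixed $\theta>0$ and $4\le 2^v\le(1-\theta)N$, the laws of measurable majorities in $v$ predicates hold in $2^{2^{\Theta(N\log v/v)}}$ frames on $N$ voters. Hence, along even electorate sizes, almost all models of any finite set of sound axioms in the Moss--Pedersen language are non-measurable.
\end{abstract}

\maketitle

\section{Introduction}

A list of the voting blocs that count as strict majorities need not arise from any assignment of weights to the voters. If it does not, then some finite sequence of blocs certifies the failure, and the least length of such a sequence is the \emph{incoherence index} of the social decision frame. A frame of large index therefore passes many tests of measurability without being measurable. This note asks how many such frames there are.

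Tests of this kind descend from the cancellation conditions of \citet{KPS} and \citet{Scott}, whose size was studied by \citet{Fishburn}. For the theory of measurement, one counterexample shows that a list of axioms is incomplete. It leaves open that the list is nearly complete, in the sense that its unintended models are rare. That is a question of enumeration. \citet{NvdP} answered a question of this type for matroids, by showing that doubly exponentially many satisfy Ingleton's necessary condition for representability.

For strict majorities, \citet{MPa} proved that coherence characterizes measurability and conjectured that the index is unbounded. \citet[Theorem~7.1]{MPb} then built a maximal standard frame of index $2k+2$ on $\binom{2k+2}{k+1}$ voters. They also report a construction of \citet{Blanco}, based on the magic squares of \citet{TZ}, which needs only quadratically many voters. In the neighboring setting of simple games, \citet{Han} has since shown that a shortest trade of prescribed length $p$ can be realized on $(2+o(1))\log p/\log\log p$ voters, and on no fewer. All of these are existence theorems. The counts known to us are enumerations of trade-robust games with few voters or of special form \citep{FFK}, and the estimate $2^{(1+o(1))N^2}$ of \citet{Zuev} for threshold functions, with its later refinements.

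Our main contribution is to pass from existence to enumeration, for nearly the whole range of possible indices. Let $I(N,k)$ be the number of maximal standard frames of index exactly $2k+2$ on $N$ voters, where $N$ is even and large. All logarithms written $\log$ are to base $2$. For fixed $\varepsilon>0$, Theorem~\ref{thm:main} gives
\[
\log\log I(N,k)\;=\;\Theta\Bigl(\frac{N\log k}{k}+\log N\Bigr)
\qquad\text{for }2\le k\le N^{(1/2-\varepsilon)N},
\]
with absolute implied constants. Within this range, the number of bits needed to specify a frame of index $2k+2$ is thus polynomial in $N$ precisely when $k$ is at least of order $N$. The theorem is more exact in two regimes. If $k\to\infty$ and $k=o(N)$, then the coefficient of $N\log k/k$ lies between $1/4-o(1)$ and $1/2+o(1)$. We do not close this factor of two. If $k$ is superpolynomial in $N$ and $k=N^{o(N)}$, then $\log I(N,k)=(1+o(1))N^2$.

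As in the constructions of Taylor and Zwicker and of Moss and Pedersen, a hyperplane decides most blocs. Their hyperplanes are chosen to contain only a small designed family. Ours is random, and for fixed $k$ it contains exponentially many blocs that take part in no short linear dependence within it. The verdicts on these blocs can be chosen independently. One reserved tie is then resolved by a small frame that fixes the index. The upper bound rests on a converse: blocs whose verdicts can be chosen independently have distinct $k$-fold sums, and so form a binary $B_k$-code. The entropy and deletion arguments that we use have their origin in the theory of those codes \citep{DR,Poltyrev,Gu}, and our count of linear dependencies follows the method of \citet{Odlyzko}. Han's theorem is needed only when $k$ is exponentially large in $N$, and for Corollary~\ref{cor:least}, which carries it over to maximal standard frames.

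The same method strengthens the failure of finite axiomatizability proved by \citet{MPb}. Consider the sentences of the Moss--Pedersen term language that use at most $v$ predicates and hold in every measurable frame. If $2^v\ge N$, they define measurability on $N$ voters. Theorem~\ref{thm:logic} shows that if instead $4\le2^v\le(1-\theta)N$, with $\theta>0$ fixed and $N$ even and large, then they hold in $2^{2^{\Theta(N\log v/v)}}$ frames. The closest earlier results here are constructions of non-threshold games that become threshold functions whenever two voters are merged \citep{CLS,Han}.

\section{Frames, Violations, and Trades}

We recall the vocabulary of \citet{MPa,MPb}. A \textbf{frame} on $[N]=\{1,\dots,N\}$ is given by a family $\cM$ of subsets of $[N]$, its majorities. The family $\cH$ of \textbf{ties} consists of the sets $A$ such that neither $A$ nor $[N]\setminus A$ lies in $\cM$. Voters are labeled, so different families count as different frames.

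\begin{defn}[Maximal Standard Frames]
Let $N$ be even. A frame on $[N]$ is \textbf{standard} if $\cM$ contains all sets of more than $N/2$ voters and no set of fewer than $N/2$. It is \textbf{maximal standard} if, in addition, $\cM$ contains exactly one member of each complementary pair of sets of size $N/2$.
\end{defn}

\begin{defn}[Violations and the Incoherence Index]
Let $A_1,\dots,A_m\in\cM\cup\cH$, with $m\ge1$ and repetitions allowed, and suppose that
\[
\sum_{i=1}^m\ind{A_i}\;\le\;\frac m2\,\ind{[N]}
\]
pointwise. This sequence is a \textbf{violation} unless equality holds and every $A_i$ is a tie. A frame without violations is \textbf{coherent}. The \textbf{incoherence index} of any other frame is the least length of a violation.
\end{defn}

A frame is \textbf{measurable} if there are positive weights on the voters for which $\cM$ consists of the sets carrying more than half of the total weight. A frame is measurable if and only if it is coherent \citep[Lemma~3.3 and Theorem~3.7]{MPa}.

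Besides $I(N,k)$, we use two further quantities. Let $C(N,k)$ be the number of all frames on $[N]$, standard or not, with no violation of length at most $2k$. Then $I(N,k)\le C(N,k)$, and $C(N,k)$ is non-increasing in $k$. Let $E(k)$ be the least even number of voters that carries a maximal standard frame of index $2k+2$.

\begin{defn}[Trades]
A \textbf{trade} of length $p\ge1$ for a function $g:\{0,1\}^b\to\{-1,1\}$ is an identity
\[
\bz_1+\dots+\bz_p\;=\;\bz'_1+\dots+\bz'_p
\]
in which $g(\bz_i)=1$ and $g(\bz'_i)=-1$ for all $i$. A \textbf{simple game} on $b$ voters is a non-constant increasing function of this kind.
\end{defn}

We shall quote two results about trades.

\begin{thm}[\citealp{GS}]\label{thm:GS}
A simple game on $b$ voters that has a trade has one of length at most $(b+1)b^{b/2}$.
\end{thm}

\begin{thm}[{\citealp[Corollary~1.2]{Han}}]\label{thm:Han}
As $p\to\infty$, the least number of voters in a simple game whose shortest trade has length exactly $p$ is $(2+o(1))\log p/\log\log p$.
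\end{thm}

\section{Bipolar Vectors and Tie-Breaking Rules}

A \textbf{bipolar vector} is a vector with entries in $\{-1,1\}$. A set $A\subseteq[n]$ is encoded by $\bx_A=2\ind A-\ind{[n]}$. We write $\Sigma(\bx)$ for the sum of the entries of $\bx$. For even $n$, the sets of size $n/2$ correspond to
\[
X_n\;=\;\bigl\{\,\bx\in\{-1,1\}^n:\Sigma(\bx)=0\,\bigr\}.
\]

\begin{defn}[Rules]
A \textbf{rule} on $X_n$ is a function $f:X_n\to\{-1,0,1\}$ that is odd, meaning that $f(-\bx)=-f(\bx)$. It is \textbf{decisive} if it has no zero. The frame of $f$ is the standard frame in which a set $A$ of size $n/2$ is a majority exactly when $f(\bx_A)=1$.
\end{defn}

Different rules have different frames, and decisive rules correspond bijectively to maximal standard frames. We apply the terms violation, coherent and index to a rule through its frame. The next lemma is the double count from the proof of \citet[Theorem~7.1]{MPb}, with ties allowed.

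\begin{lem}[Zero-Sum Form]\label{lem:zero}
The violations of a rule $f$ on $X_n$ correspond to the sequences $\bx_1,\dots,\bx_m\in X_n$ such that $\sum_i\bx_i=\mathbf 0$, every $f(\bx_i)\ge0$, and some $f(\bx_i)=1$. In particular, their lengths are even.
\end{lem}

\begin{proof}
Every member of $\cM\cup\cH$ has at least $n/2$ elements. Summing the inequality $\sum_i\ind{A_i}\le\frac m2\ind{[n]}$ over the voters shows that it must be an equality and that every $A_i$ has size $n/2$. Such a sequence is a violation exactly when some term is not a tie. Finally, $m$ numbers from $\{-1,1\}$ can sum to zero only if $m$ is even.
\end{proof}

The following operation lets us produce many frames first and prescribe their index afterwards.

\begin{lem}[Substitution]\label{lem:subst}
Let $k\ge1$, let $N>E(k)$ be even, and put $n=N-E(k)$. Then $I(N,k)$ is at least the number of rules on $X_n$ that have a zero and have no violation of length at most $2k$.
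\end{lem}

\begin{proof}
Put $a=E(k)$, and fix a decisive rule $g$ on $X_a$ of index $2k+2$. Let $h$ be a rule of the stated kind. For $(\bx,\by)\in X_N$, where $\bx$ has $a$ entries, define
\[
f(\bx,\by)=
\begin{cases}
\sgn\Sigma(\bx)&\text{if }\Sigma(\bx)\ne0,\\
h(\by)&\text{if }\Sigma(\bx)=0\text{ and }h(\by)\neq0,\\
g(\bx)&\text{if }\Sigma(\bx)=0\text{ and }h(\by)=0.
\end{cases}
\]
In the last two cases $\bx\in X_a$ and $\by\in X_n$, so $f$ is a well-defined decisive rule. It determines $h$, because $2h(\by)=f(\bx,\by)+f(-\bx,\by)$ for any $\bx\in X_a$.

Suppose that $(\bx_i,\by_i)_{i\le m}$ is a violation of $f$ with $m\le2k$. The numbers $\Sigma(\bx_i)$ are non-negative and sum to zero, so they vanish. Hence $h(\by_i)\ge0$ for all $i$. The $\by_i$ sum to zero and do not form a violation of $h$, so $h(\by_i)=0$ for all $i$. But then the $\bx_i$ form a violation of $g$, which is impossible.

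Conversely, take a violation $\bx_1,\dots,\bx_{2k+2}$ of $g$ and a zero $\by$ of $h$. The vectors $(\bx_i,(-1)^i\by)$ form a violation of $f$. Thus $f$ has index exactly $2k+2$.
\end{proof}

We next move an arbitrary Boolean function into the middle layer, adding relatively few voters.

\begin{lem}[Balancing]\label{lem:balance}
If the shortest trade of some $g:\{0,1\}^b\to\{-1,1\}$ has length $k+1\ge2$, then $E(k)\le b+O(\sqrt{b\log b})$, with an absolute implied constant.
\end{lem}

\begin{proof}
Put $n=b+1$. Let $G$ be the odd function on $\{-1,1\}^n$ with $G(1,2\bz-\mathbf 1)=g(\bz)$. Consider non-empty zero-sum sequences in $G^{-1}(1)$. In such a sequence, half of the terms have the form $(1,2\bz_i-\mathbf 1)$ with $g(\bz_i)=1$. The other half have the form $-(1,2\bz'_i-\mathbf 1)$ with $g(\bz'_i)=-1$. These sequences therefore correspond to trades of half their length, and the shortest have length $m=2k+2$.

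Choose a shortest sequence $\bx_1,\dots,\bx_m$ with as few distinct terms as possible, say $d$. We bound $d$ by the exchange argument of \citet{ES}. Suppose that two different sets of terms have the same size and the same sum. After removing their intersection, we may assume that they are disjoint. Lower all multiplicities in the first set, and raise those in the second by the same amount, until a term disappears. The length and the sum are unchanged, contrary to the choice of the sequence. A set of terms is thus determined by its size and by the number of entries $1$ that it has in each coordinate. This gives $2^d\le(d+1)^{n+1}$, so $d=O(n\log n)$.

Put $t=\sqrt{2n\ln(4d)}$, and multiply each coordinate by an independent uniform sign. By Hoeffding's inequality, a given term then has $|\Sigma(\bx_i)|>t$ with probability at most $1/(2d)$. Such a change of coordinates preserves oddness and zero sums. We may therefore assume that $|\Sigma(\bx_i)|\le t$ for all $i$.

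Choose an integer $w\in[t,t+2]$ with $n+w$ even. Define a decisive rule on $X_{n+w}$ by $f(\bx,\by)=G(\bx)$. Each violation of $f$ projects to a zero-sum sequence in $G^{-1}(1)$, and so has length at least $m$.

It remains to lift our sequence. The numbers $w_i=(w-\Sigma(\bx_i))/2$ are integers between $0$ and $w$, and their sum is $mw/2$. Arrange the $w$ new coordinates in a cycle. Let $\by_1$ equal $1$ on the first $w_1$ of them, let $\by_2$ equal $1$ on the next $w_2$, and continue around the cycle, with all other entries equal to $-1$. Each new coordinate receives the value $1$ exactly $m/2$ times. Hence the vectors $(\bx_i,\by_i)$ lie in $X_{n+w}$ and sum to zero, and $f$ has index $m$.
\end{proof}

\section{A Core Construction of Logarithmic Size}

Lemma~\ref{lem:subst} spends $E(k)$ voters on the index. We give a direct construction showing that this cost is at most logarithmic. It has the shape used by \citet{MPb} and \citet{Han}: a set of points with a single dependence, whose affine hull meets the cube in no other point.

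We use the following consequence of the finite-union lemma, as in \citet[Section~6]{MPb}. Given a rational linear or affine subspace and a finite set of rational points, some linear or affine function, respectively, vanishes on the subspace and at none of the given points outside it. We call such a function \textbf{generic}.

Fix $k\ge1$ and write
\[
k+1=\sum_{i=0}^{L}\mu_i2^i,\qquad \mu_0,\dots,\mu_{L-1}\in\{3,4\},\qquad 2\le\mu_L\le6 .
\]
Such an expansion exists by induction. Integers from $2$ to $6$ need one digit, and from a larger integer we subtract $3$ or $4$, according to parity, and halve the result.

Let $J$ be a disjoint union of \emph{levels} $J_0,\dots,J_L$ with $|J_i|=\mu_i$. Let $\bc\in\mathbb Z^J$ take the value $2^i$ on $J_i$, and write $\be_j$ for the unit vectors. Let $D$ consist of the vectors
\begin{align*}
&\pm(\be_j-\be_{j'})&&\text{with $j\ne j'$ in the same level,}\\
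&\pm(\be_j-\be_{j'}-\be_{j''})&&\text{with $j\in J_{i+1}$ and distinct $j',j''\in J_i$.}
\end{align*}
All of them are orthogonal to $\bc$, and $|J|+|D|=O(\log(k+1))$.

\begin{defn}[The Core Points]
For $j\in J$, define $P_j,Q_j\in\{0,1\}^{J\sqcup D}$ as follows. Both points restrict to $\be_j$ on $J$. For $\bd\in D$, we have $P_j(\bd)=1$ exactly when $\bd(j)=1$, and $Q_j(\bd)=1$ exactly when $\bd(j)=-1$.
\end{defn}

Thus $P_j(\bd)-Q_j(\bd)=\bd(j)$. Since each level has at least two elements, $P_j\ne Q_j$.

\begin{lem}[Affine Intersection]\label{lem:hull}
The only points of $\{0,1\}^{J\sqcup D}$ in the affine hull of the core points are the core points themselves.
\end{lem}

\begin{proof}
A point of the hull can be written as
\[
\bz=\sum_j s_jQ_j+\sum_j\alpha_j(P_j-Q_j),\qquad\sum_js_j=1 .
\]
Suppose that its entries lie in $\{0,1\}$. Since $\bz(j)=s_j$, we have $s=\be_{j_0}$ for some $j_0$. If $\bd\in D$ and $\bd(j_0)=0$, then $\bz(\bd)=\bd\cdot\alpha$ and $\bz(-\bd)=-\bd\cdot\alpha$. Both are non-negative, so $\bd\cdot\alpha=0$.

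After $j_0$ is deleted, every level retains an element, and every level below the top retains at least two. The equations just obtained therefore show that, outside $j_0$, the vector $\alpha$ is constant on each level and doubles from one level to the next. Hence $\alpha=\lambda\bc+\nu\be_{j_0}$ for some $\lambda$ and $\nu$. Since $\sum_j\bc(j)(P_j-Q_j)=\mathbf 0$, we get $\bz=Q_{j_0}+\nu(P_{j_0}-Q_{j_0})$. This forces $\nu\in\{0,1\}$.
\end{proof}

\begin{lem}[Cost of the Index]\label{lem:cost}
For $k\ge1$ we have $E(k)=O(\log(k+1))$. Using Theorem~\ref{thm:Han}, we have $E(k)\le(2+o(1))\log k/\log\log k$ as $k\to\infty$.
\end{lem}

\begin{proof}
Let $\psi$ be a generic affine function for the hull of the core points, relative to $\{0,1\}^{J\sqcup D}$. By Lemma~\ref{lem:hull}, its zeros in the cube are exactly the core points. Put $g(P_j)=1$ and $g(Q_j)=-1$, and let $g=\sgn\psi$ elsewhere.

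Apply $\psi$ to a trade of $g$. One side has non-negative terms and the other has non-positive terms, so only core points occur. Let $P_j$ occur $\alpha_j$ times. The coordinates in $J$ show that $Q_j$ also occurs $\alpha_j$ times. The coordinates in $D$ then show that $\alpha$ is orthogonal to $D$, so $\alpha$ is a multiple of $\bc$. The multiplier is a positive integer, because $\bc=1$ on $J_0$. Conversely, $\alpha=\bc$ gives a trade. The shortest trade therefore has length $\sum_j\bc(j)=k+1$.

Lemma~\ref{lem:balance} now gives the first bound. Applying the same lemma to the games of Theorem~\ref{thm:Han} gives the second.
\end{proof}

\section{Linear Dependencies among Bipolar Vectors}

By a \textbf{circuit} we mean a minimal linearly dependent set of at least three bipolar vectors. A circuit in fact has at least four members. Indeed, if $\bx\neq\pm\by$ and $\alpha\bx+\beta\by$ is bipolar, then $|\alpha+\beta|=|\alpha-\beta|=1$, so $\alpha\beta=0$. Put
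\[
\rho_m=2^{-m}\binom m{\lfloor m/2\rfloor}
\qquad\text{and}\qquad
r_k=\frac1{2k-2}\,\log\frac1{2\rho_{2k}}\quad(k\ge2).
\]
The sequence $\rho_m$ is non-increasing and tends to zero. It satisfies $\rho_4=3/8$, $\rho_{2j-1}=\rho_{2j}$ and $\rho_m\ge1/(m+1)$. The standard estimates $1/(2\sqrt k)\le\rho_{2k}\le1/\sqrt{\pi k}$ give
\begin{equation}\label{eq:rk}
\frac{\log k}{8k}\;\le\;\frac{\log(\pi k/4)}{4(k-1)}\;\le\;r_k\;\le\;\frac{\log k}{4(k-1)} .
\end{equation}
Moreover, $2r_k$ is the average of the decreasing numbers $\log\frac{2j}{2j-1}$ over $2\le j\le k$. So $r_k$ decreases with $k$, and it follows that
\begin{equation}\label{eq:rho}
2\rho_m\;\le\;2^{-(m-2)r_k}\qquad\text{for }4\le m\le2k .
\end{equation}

The next lemma is a familiar step in the study of random sign matrices; see \citet{Odlyzko}.

\begin{lem}[Counting Circuits]\label{lem:circuits}
For $4\le m\le n+1$, the number of ordered $m$-tuples in $\{-1,1\}^n$ that list a circuit of size $m$ is at most
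\[
\binom n{m-1}\,2^{mn}\,\rho_m^{\,n-m+1}.
\]
\end{lem}

\begin{proof}
Regard the tuple as the columns of an $n\times m$ matrix. The matrix has rank $m-1$, and its kernel is spanned by a vector with no zero entry. Choose the positions and entries of $m-1$ independent rows, in at most $\binom n{m-1}2^{m(m-1)}$ ways. These rows determine the kernel. By the Littlewood--Offord inequality of \citet{Erdos}, at most $2^m\rho_m$ bipolar vectors are orthogonal to a given vector in $\mathbb R^m$ with no zero entry. This bounds the number of choices for each of the other $n-m+1$ rows.
\end{proof}

Our first application adapts the argument of \citet{Odlyzko} and \citet{Zuev} to the middle layer. It supplies the lower bound when $k$ is large.

\begin{lem}[Many Coherent Rules]\label{lem:many}
As the even integer $n$ tends to infinity, at least $2^{(1-o(1))n^2}$ rules on $X_n$ are coherent and have a zero.
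\end{lem}

\begin{proof}
Fix $0<\delta<1$, and put $b=\lfloor(1-\delta)n\rfloor$ and $\ell=\lfloor(1-\delta)b\rfloor$. Choose $\bx_1,\dots,\bx_\ell\in\{-1,1\}^b$ independently and uniformly. We claim that, with probability tending to one:
\begin{enumerate}[(i)]
\item $|\Sigma(\bx_i)|\le n-b$ for every $i$;
\item the $\bx_i$ are linearly independent;
\item their span contains no bipolar vectors other than the $\pm\bx_i$.
\end{enumerate}
Hoeffding's inequality gives (i). A subspace of dimension $j$ projects injectively onto some $j$ coordinates, and so contains at most $2^j$ bipolar vectors. Hence (ii) fails with probability at most $2^{\ell-b}$.

If (ii) holds and (iii) fails, then some $m-1$ of the $\bx_i$ form a circuit with one further vector. By Lemma~\ref{lem:circuits}, this has probability at most
\[
\sum_{m=4}^{\ell+1}\binom b{m-1}^2\,2^b\,\rho_m^{\,b-m+1}.
\]
Choose $m_0\ge4$ with $\rho_{m_0}^{\delta}\le1/16$. The terms with $m<m_0$ contribute $O(b^{2m_0}(3/4)^b)$. Each remaining term is at most $8^b\rho_{m_0}^{\delta b}\le2^{-b}$. This proves the claim.

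For a tuple satisfying (i)--(iii), let $\psi$ be a generic linear function for its span, relative to $\{-1,1\}^b$. Define $h(\bx,\by)=\sgn\psi(\bx)$ on $X_n$, where $\bx$ has $b$ entries. The values of $\psi$ along a zero-sum sequence add up to zero, so $h$ is coherent by Lemma~\ref{lem:zero}. By (i) and the evenness of $n$, each $\pm\bx_i$ extends to a vector of $X_n$. Thus $h$ has zeros, and by (iii) they project onto exactly the set $\{\pm\bx_1,\dots,\pm\bx_\ell\}$. For large $n$, the number of different rules obtained is therefore at least
\[
\frac{2^{b\ell-1}}{2^\ell\,\ell!}\;=\;2^{((1-\delta)^3-o(1))n^2}.
\]
Since $\delta$ was arbitrary, the lemma follows.
\end{proof}

\section{A Random Hyperplane Containing Many Free Blocs}

Throughout this section $n$ is even, $k\ge2$, $2k<n$, and $q$ is a positive integer with
\begin{equation}\label{eq:q}
(2k-1)\Bigl(1-r_k-\frac qn\Bigr)\;\ge\;\log q+1 .
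\end{equation}
This condition forces $q<n$. It always holds for $q=1$, since $r_k\le1/4$ and $n\ge6$. Larger values of $q$ are needed only for the application to logic.

\begin{defn}[Free Vectors]
A collection of vectors in $X_n$ is \textbf{$q$-coarse} if there is one partition of $[n]$ into at most $q$ blocks such that each of the vectors is constant on each block. For $\bu\in\mathbb Z^n$, let
\[
S_{\bu}=\{\,\bx\in X_n:\bu\cdot\bx=0\,\}.
\]
A vector of $S_{\bu}$ is \textbf{free} if it belongs to no circuit inside $S_{\bu}$ that has at most $2k$ members or is $q$-coarse.
\end{defn}

The negative of a free vector is free, so the free vectors come in antipodal pairs.

\begin{lem}[Many Free Vectors]\label{lem:free}
For some $\bu\in\mathbb Z^n$, the set $S_{\bu}$ contains at least $2^{r_kn}/(4n^7)$ antipodal pairs of free vectors.
\end{lem}

\begin{proof}
Put $B=\lceil n^52^{(1-r_k)n}\rceil$ and $s=2^n/B$, so that
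\begin{equation}\label{eq:s}
\frac{2^{r_kn}}{2n^5}\;\le\;s\;\le\;\frac{2^{r_kn}}{n^5}.
\end{equation}
Choose $\bu$ uniformly from $\{1,\dots,B\}^n$.

For $\bx\in X_n$, the event $\bu\cdot\bx=0$ says that two independent, identically distributed sums are equal. Each sum takes at most $nB/2$ values, so the Cauchy--Schwarz inequality gives this event probability at least $2/(nB)$. Since $|X_n|\ge2^n/n$, we obtain
\[
\mathbb E\,|S_{\bu}|\;\ge\;\frac{2s}{n^2}.
\]

A given circuit of size $m$ lies in $S_{\bu}$ with probability at most $B^{-(m-1)}$. Indeed, it has rank $m-1$, so orthogonality to it determines some $m-1$ entries of $\bu$ from the others. We bound the number of vectors that are not free by counting ordered circuits, with the vector in question listed first.

First let $4\le m\le2k$. By Lemma~\ref{lem:circuits}, the expected number of ordered circuits of size $m$ in $S_{\bu}$ is at most
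\[
\binom n{m-1}2^{mn}\rho_m^{\,n-m+1}B^{-(m-1)}
\;=\;s^{m-1}(2\rho_m)^n\binom n{m-1}\rho_m^{-(m-1)} .
\]
Since $\rho_m\ge1/n$, the product of the last two factors is at most $n^{2(m-1)}\le n^{3(m-2)}$. By \eqref{eq:rho} and \eqref{eq:s}, the expectation is at most
\[
s\,\bigl(n^3s\,2^{-r_kn}\bigr)^{m-2}\;\le\;s\,n^{-2(m-2)} .
\]
The sum of these bounds over $m\ge4$ is at most $2s/n^4$.

Next let $m\ge2k+1$. The matrix of a $q$-coarse ordered circuit has at most $q$ different rows, and there are at most $2^{mq}q^n$ such matrices. The expected number of these circuits in $S_{\bu}$ is therefore at most
\[
2^{mq}q^nB^{-(m-1)}
\;=\;s\,2^{mq}(q/2)^nB^{-(m-2)}
\;\le\;s\,n^{-5(m-2)}\,2^{\gamma},
\]
where
\begin{align*}
\gamma&=mq+(\log q-1)n-(m-2)(1-r_k)n\\
&\le n\Bigl[\log q+1-(m-2)\Bigl(1-r_k-\frac qn\Bigr)\Bigr]\;\le\;0 .
\end{align*}
Here we used $2q\le2n$ and then \eqref{eq:q}. The sum of these bounds over $m\ge5$ is at most $s/n^4$.

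The expected number of free vectors is thus at least $2s/n^2-3s/n^4\ge s/n^2$. Some $\bu$ attains at least this number, and \eqref{eq:s} completes the proof.
\end{proof}

In a deletion argument for codes, the vectors that are not free would simply be discarded. A frame must also give verdicts on them, and on all vectors outside the hyperplane. The next lemma shows that one assignment of these verdicts is compatible with every choice on the free vectors.

\begin{lem}[Independent Verdicts]\label{lem:verdicts}
Let $F$ be the set of free vectors of $S_{\bu}$. Every odd function $\sigma:F\to\{-1,0,1\}$ extends to a rule on $X_n$ with no zero outside $F$, no violation of length at most $2k$, and no $q$-coarse violation.
\end{lem}

\begin{proof}
Write $\bx(1)$ for the first entry of $\bx$, and define
\[
h(\bx)=
\begin{cases}
\sgn(\bu\cdot\bx)&\text{if }\bx\notin S_{\bu},\\
\bx(1)&\text{if }\bx\in S_{\bu}\setminus F,\\
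\sigma(\bx)&\text{if }\bx\in F.
\end{cases}
\]
This is a rule with no zero outside $F$. Suppose that it has a violation of one of the two excluded kinds. The inner products of its terms with $\bu$ are non-negative and sum to zero, so all terms lie in $S_{\bu}$.

If both $\bx$ and $-\bx$ occur, then $h(\bx)=0$, and deleting one copy of each leaves a violation of the same kind. We may thus assume that no two terms are antipodal. The distinct terms are then pairwise non-parallel, and they satisfy a linear relation in which every coefficient is positive. Each of them lies in the span of the others, and hence belongs to a circuit consisting of terms. This circuit has at most $2k$ members or is $q$-coarse, so no term is free.

Every term therefore lies in $S_{\bu}\setminus F$ and has first entry $1$. This contradicts the zero-sum condition.
\end{proof}

\section{Shattered Families of Blocs}

We turn to upper bounds, which hold for arbitrary frames. Fix $N$ and $k$. Call a family $\mathcal S$ of subsets of $[N]$ \textbf{shattered} if each of its subfamilies equals $\mathcal S\cap\cM$ for some frame with no violation of length at most $2k$.

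\begin{lem}[Distinct Sums]\label{lem:sums}
Let $\mathcal S$ be shattered. If two multisets drawn from $\mathcal S$ have the same size, at most $k$, and the same sum of indicator vectors, then they are equal.
\end{lem}

\begin{proof}
Otherwise, cancelling common members gives
\[
\ind{A_1}+\dots+\ind{A_j}\;=\;\ind{A'_1}+\dots+\ind{A'_j},
\]
where $1\le j\le k$ and no set occurs on both sides. Choose a frame with no violation of length at most $2k$ in which every $A_i$ is a majority and no $A'_i$ is. Each complement $[N]\setminus A'_i$ then lies in $\cM\cup\cH$. These complements and the $A_i$ together cover every voter exactly $j$ times, and $A_1$ is not a tie. They form a violation of length $2j$, a contradiction.
\end{proof}

\begin{lem}[Upper Bounds]\label{lem:upper}
For all $N,k\ge1$,
\[
\log C(N,k)\;\le\;Nk\,(6k)^{N/(2k)} .
\]
If $\alpha>1$ is fixed and $k\ge N^\alpha$, then $\log C(N,k)\le\bigl(\frac{\alpha}{\alpha-1}+o(1)\bigr)N^2$ as $N\to\infty$.
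\end{lem}

\begin{proof}
Suppose that no shattered family has more than $d$ members, where $d\ge2$. The lemma of \citet{Sauer} and \citet{Shelah} then gives
\[
C(N,k)\le\sum_{i\le d}\binom{2^N}{i}\le2^{Nd}.
\]
It thus suffices to bound the size of a shattered family $\mathcal S$.

For the first bound we use the usual entropy argument for $B_k$-codes. Draw $k$ members of $\mathcal S$ independently and uniformly. By Lemma~\ref{lem:sums}, the sum of their indicator vectors determines them up to order. Each coordinate of the sum is an integer-valued random variable of variance at most $k/4$. By the Gaussian bound for integer-valued variables, its entropy is at most
\[
\tfrac12\log\Bigl(2\pi e\bigl(\tfrac k4+\tfrac1{12}\bigr)\Bigr)\;\le\;\tfrac12\log(6k).
\]
Subadditivity of entropy gives $k\log|\mathcal S|\le\log k!+\frac N2\log(6k)$. Hence $|\mathcal S|\le k(6k)^{N/(2k)}$.

For the second bound we may take $k=\lceil N^\alpha\rceil$. Fix $\beta>\alpha/(\alpha-1)$, and suppose that some shattered family has $d=\lceil\beta N\rceil$ members. At least $(k/d)^d$ multisets drawn from it have all multiplicities at most $k/d$. By Lemma~\ref{lem:sums}, each is determined by its size and its sum. Therefore
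\[
(k/d)^d\;\le\;(k+1)^{N+1}.
\]
Taking logarithms and dividing by $N\log N$ gives $\beta(\alpha-1)\le\alpha+o(1)$, which fails for large $N$.
\end{proof}

Measurable frames are counted by $C(N,k)$ for every $k$. Lemmas~\ref{lem:many} and~\ref{lem:upper} thus recover Zuev's estimate in our setting: for even $N$, the number of measurable frames on $[N]$ is $2^{(1+o(1))N^2}$.

\section{Enumeration of Frames by Index}

\begin{thm}\label{thm:main}
The number $I(N,k)$ of maximal standard frames on $[N]$ with incoherence index exactly $2k+2$ satisfies the following, where $N$ ranges over even integers.
\begin{enumerate}[\upshape(1)]
\item For all sufficiently large $N$ and all $2\le k\le N$,
\[
N^{-8}\,2^{r_kN}\;\le\;\log I(N,k)\;\le\;Nk\,(6k)^{N/(2k)} .
\]
In particular, if $k\to\infty$ and $k=o(N)$, then
\[
\Bigl(\frac14-o(1)\Bigr)\frac{N\log k}k\;\le\;\log\log I(N,k)\;\le\;\Bigl(\frac12+o(1)\Bigr)\frac{N\log k}k .
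\]
\item Fix $0<\varepsilon<1/2$. For all sufficiently large $N$ and all $2\le k\le N^{(1/2-\varepsilon)N}$,
\[
\frac1{80}\Bigl(\frac{N\log k}k+\log N\Bigr)\;\le\;\log\log I(N,k)\;\le\;3\Bigl(\frac{N\log k}k+\log N\Bigr).
\]
\item If $\log k/\log N\to\infty$ and $\log k=o(N\log N)$ as $N\to\infty$, then
\[
\log I(N,k)=(1+o(1))N^2 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Put $n=N-E(k)$. Whenever $n\to\infty$, Lemmas~\ref{lem:subst} and~\ref{lem:many} give
\begin{equation}\label{eq:quad}
\log I(N,k)\;\ge\;(1-o(1))\,n^2 ,
\end{equation}
where the error term depends only on $n$.

\textbf{Proof of (1).} The upper bound is Lemma~\ref{lem:upper}. By the first bound of Lemma~\ref{lem:cost}, $n=N-O(\log N)$. In particular, \eqref{eq:quad} gives $\log I(N,k)\ge1$ for large $N$. If $2k\ge n$, then \eqref{eq:rk} gives $2^{r_kN}\le N$ for large $N$, and the lower bound follows.

Suppose that $2k<n$. Apply Lemma~\ref{lem:free} with $q=1$, obtaining $t\ge2^{r_kn}/(4n^7)$ antipodal pairs of free vectors. There are $2^{t-1}$ odd functions on these vectors that vanish on one fixed pair and nowhere else. By Lemma~\ref{lem:verdicts}, each extends to a rule with no violation of length at most $2k$. Lemma~\ref{lem:subst} now gives
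\[
\log I(N,k)\;\ge\;\max(1,\,t-1)\;\ge\;\frac t2\;\ge\;\frac{2^{r_kN}}{8N^7\,2^{r_kE(k)}} .
\]
By \eqref{eq:rk} and Lemma~\ref{lem:cost}, $r_kE(k)=O((\log k)^2/k)$ is bounded by an absolute constant. This proves the lower bound for large $N$.

For the last assertion of (1), note that $r_k\sim\log k/(4k)$ by \eqref{eq:rk}. Also $\log N=o(N\log k/k)$ when $k=o(N)$, as one sees by treating $k<\sqrt N$ and $k\ge\sqrt N$ separately.

\textbf{Proof of (2).} In this range, the second bound of Lemma~\ref{lem:cost} gives $E(k)\le(1-2\varepsilon+o(1))N$ uniformly in $k$. Hence $n\ge\varepsilon N$ for large $N$, and \eqref{eq:quad} yields
\begin{equation}\label{eq:logN}
\log\log I(N,k)\;\ge\;\log N .
\end{equation}
If $k\le N$, then (1) and \eqref{eq:rk} give
\[
\frac{N\log k}{8k}-8\log N\;\le\;\log\log I(N,k)\;\le\;\frac{2N\log k}{k}+2\log N .
\]
The required upper bound is immediate. For the lower bound, add one tenth of the left inequality to nine tenths of \eqref{eq:logN}.

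If $k>N$, then $N\log k/k\le\log N$, so \eqref{eq:logN} suffices for the lower bound. The upper bound follows from $\log I(N,k)\le\log C(N,N)\le N^2\sqrt{6N}$.

\textbf{Proof of (3).} Lemma~\ref{lem:cost} gives $E(k)=o(N)$, so \eqref{eq:quad} is the required lower bound. For the upper bound, apply Lemma~\ref{lem:upper} with $\alpha$ arbitrarily large.
\end{proof}

Part (1) does not use Theorem~\ref{thm:Han}. Without that theorem, the logarithmic core still gives (2) for $k\le2^{cN}$, with an absolute constant $c>0$, and gives (3) when $\log k=o(N)$. For fixed $k$, one may instead take the frame of \citet{MPb} as the rule $g$ in the proof of Lemma~\ref{lem:subst}. The lower bound in (1) then holds, for $N$ large in terms of $k$, for frames that have a shortest violation consisting of $2k+2$ \emph{distinct} blocs.

Comparing the bounds for different values of $k$ shows that a frame which passes one coherence test typically fails a test not much more than twice as long.

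\begin{cor}[The Typical Index]\label{cor:typical}
Let $N\to\infty$ through even integers.
\begin{enumerate}[\upshape(1)]
\item Almost all maximal standard frames have index $4$; that is,
\[
I(N,1)=(1-o(1))\,2^{\frac12\binom N{N/2}}.
\]
\item Fix $\varepsilon>0$, and fix $k$ sufficiently large in terms of $\varepsilon$. Among the maximal standard frames with no violation of length at most $2k$, the proportion with a violation of length at most $(4+\varepsilon)k$ tends to one.
\end{enumerate}
\end{cor}

\begin{proof}
There are $2^{\frac12\binom N{N/2}}$ decisive rules, and none has a violation of length $2$. Lemma~\ref{lem:upper} gives $\log C(N,2)\le2N\cdot12^{N/4}$. Since $12^{1/4}<2$, this proves (1).

For (2), put $k'=\lfloor(2+\varepsilon/2)k\rfloor$. By \eqref{eq:rk}, we have $\log(6k')/(2k')<r_k$ when $k$ is large. Lemma~\ref{lem:upper} and Theorem~\ref{thm:main}(1) then give $C(N,k')=o(I(N,k))$.
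\end{proof}

The next corollary shows that the exponent $1/2$ in Theorem~\ref{thm:main}(2) cannot be raised. It also answers, to first order, the extremal question at the end of \citet{MPb}. Its substance is Han's theorem; our part is only the passage to the middle layer in Lemma~\ref{lem:balance}.

\begin{cor}[The Least Electorate]\label{cor:least}
If $k\ge(N+1)N^{N/2}$, then $I(N,k)=0$. Moreover, $E(k)=(2+o(1))\log k/\log\log k$ as $k\to\infty$.
\end{cor}

\begin{proof}
A maximal standard frame is a simple game in which a set wins exactly when its complement loses. By Lemma~\ref{lem:zero}, complementing half of the terms turns a violation of length $2p$ into a trade of length $p$, and conversely. So if $I(N,k)>0$, then Theorem~\ref{thm:GS} gives $k+1\le(N+1)N^{N/2}$. This proves the first assertion and the lower bound on $E(k)$. The upper bound is in Lemma~\ref{lem:cost}.
\end{proof}

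We now pass from the coherence scheme to the whole language of \citet{MPa}. Its terms are Boolean combinations of predicates. Its sentences are Boolean combinations of the expressions $\mathsf A\,t$ and $\mathsf M\,t$, which say that the term $t$ denotes the whole electorate and a majority, respectively. A sentence is valid in a frame if it is true under every interpretation of the predicates. For any list of terms, the assertion that their denotations do not form a violation is a sentence, namely an instance of the coherence scheme.

Let $T_v$ be the set of sentences with at most $v$ predicates that are valid in every measurable frame. Let $V(N,v)$ be the number of frames on $[N]$ in which all of $T_v$ is valid.

\begin{thm}[Models of the Laws in $v$ Predicates]\label{thm:logic}
Fix $0<\theta<1$. There are constants $c_1,c_2>0$, depending only on $\theta$, such that
\[
c_1\,\frac{N\log v}v\;\le\;\log\log V(N,v)\;\le\;c_2\,\frac{N\log v}v
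\]
for all sufficiently large even $N$ and all integers $v$ with $4\le2^v\le(1-\theta)N$. The lower bound holds even if only maximal standard frames are counted. If instead $2^v\ge N$, then the frames on $[N]$ that validate $T_v$ are exactly the measurable ones.
\end{thm}

\begin{proof}
The set $T_v$ contains the coherence instance for any list of at most $v$ predicates. Hence $V(N,v)\le C(N,\lfloor v/2\rfloor)$. Since $2\le v\le\log N$, we have $\log N=o(N\log v/v)$ uniformly in $v$. The upper bound now follows from Lemma~\ref{lem:upper}.

For the lower bound, choose an integer $K\ge4/\theta$ with $r_K\le\theta/2$. Put $n=N$, $q=2^v$ and $k=Kv$. Then $2k<N$ for large $N$, and
\[
(2k-1)\Bigl(1-r_k-\frac qN\Bigr)\;\ge\;Kv\cdot\frac\theta2\;\ge\;v+1 .
\]
So \eqref{eq:q} holds. Lemmas~\ref{lem:free} and~\ref{lem:verdicts} provide at least $2^t$ decisive rules on $X_N$ with no $q$-coarse violation, where
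\[
\log t\;\ge\;r_kN-\log(4N^7)\;\ge\;\frac{N\log v}{8Kv}-\log(4N^7).
\]

It remains to show that the frame of each such rule validates $T_v$. An interpretation of at most $v$ predicates divides $[N]$ into at most $q$ non-empty blocks. Form a frame whose voters are these blocks, in which a set of blocks is a majority when its union is a majority of the original frame. With the induced interpretation, the new frame satisfies the same sentences in these predicates. Any violation in it would be a $q$-coarse violation of the original frame. It is therefore coherent, hence measurable, and so it validates $T_v$.

Finally, let $2^v\ge N$. Interpret $v$ predicates so that they distinguish all voters. Every subset of $[N]$ is then denoted by a term. Any violation consequently falsifies a coherence instance in these $v$ predicates, so only measurable frames validate $T_v$.
\end{proof}

For example, let $N$ be a large power of two. The laws in $\log N-1$ predicates have $2^{2^{\Theta(N\log\log N/\log N)}}$ models on $[N]$. One further predicate reduces this number to $2^{(1+o(1))N^2}$.

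\begin{cor}[Almost All Models of Finitely Many Laws Are Non-Measurable]
Let $\Gamma$ be a finite set of sentences in the Moss--Pedersen language, each valid in every measurable frame. There is a constant $c>0$ such that, for all sufficiently large even $N$, the proportion of measurable frames among the frames on $[N]$ that validate $\Gamma$ is at most $2^{-2^{cN}}$.
\end{cor}

\begin{proof}
We have $\Gamma\subseteq T_v$ for some fixed $v\ge2$. Compare the lower bound of Theorem~\ref{thm:logic} with the number $2^{(1+o(1))N^2}$ of measurable frames.
\end{proof}

\section{Conclusion and Future Directions}

Moss and Pedersen showed that every finite portion of the coherence scheme admits a non-measurable frame. The results above show that, on large even electorates, such frames make up almost all of its models, and that each fixed even index from $4$ onward is attained doubly exponentially often. The length of the coherence test must grow at least linearly with the electorate before the number of surviving frames falls to $2^{N^{O(1)}}$, and linear growth suffices. Two questions are left open.

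\begin{enumerate}[label=\textbf{\arabic*.},itemsep=8pt,topsep=10pt]
\item \textbf{The Constant in the Top Exponent.} For $k\to\infty$ with $k=o(N)$, Theorem~\ref{thm:main}(1) places the constant between $1/4$ and $1/2$. The same factor of two separates the random-coding and entropy bounds for binary $B_k$-codes reviewed by \citet{Gu}. By Lemma~\ref{lem:sums}, more frames would yield larger codes. The converse is not automatic, since the verdicts on a code must be extended to all other blocs.

\item \textbf{Indices of Polynomial Size.} For $k=\lceil N^\alpha\rceil$ with fixed $\alpha>1$, our bounds place $N^{-2}\log I(N,k)$ between $1-o(1)$ and $\alpha/(\alpha-1)+o(1)$. We do not know whether this ratio tends to $1$, or whether it already does so when $k$ is a sufficiently large multiple of $N$.
\end{enumerate}

\end{document}
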